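\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vp}{\varphi}
\newcommand{\oT}{\overline{T}}
\newcommand{\oW}{\overline{W}}

\title{A short convergence proof for a modulating function observer\\ with sampled-data output predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Noack, N'Doye, Reger and Laleg-Kirati for a modulating function observer driven by an output predictor. As in their work, the plant is a single-output time-variant system with an observability companion form and a Lipschitz input-output injection, and the sampling periods obey a small-gain condition. First, the product rule gives the reconstruction formula. Then, one comparison with an exponential gives the input-to-state bounds on the errors. The printed theorem needs two corrections: the decay rate of the output error must be the one obtained in the original proof, and the disturbance term must be replaced by its running supremum. We prove the corrected theorem with the original hypotheses, stability criterion and gains. Finally, a scalar example shows that the statement is false if either correction is omitted.
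\end{abstract}

\section{Introduction}

Modulating functions (MFs) were introduced for parameter identification \cite{Shinbrot}. With suitable boundary values they also recover the state of an observable system from a finite window of input and output data \cite{JR}, as do the exact integral observers surveyed in \cite{Byrski}. Such formulas need the output on the whole window. When only samples are available, the gaps can be filled by a predictor that is reset at each measurement. This idea is due to Karafyllis and Kravaris \cite{KK}. Mazenc, Malisoff and Niculescu combined it with delay-based finite-time observers \cite{MMN20,MMN22}.

Noack, N'Doye, Reger and Laleg-Kirati \cite{NNRL} coupled the predictor with an MF observer for time-variant systems. Their main result, \cite[Th.~2]{NNRL}, bounds the output and state errors under an explicit condition on the largest sampling period. Its proof has four stages. The state is eliminated to obtain an input-output equation of order $n$. This equation is integrated by parts, using a family of adjoint operators and boundary matrices. An iterated integral is then estimated by a chain of H\"older and Jensen inequalities. Last, the trajectory-based lemma of Mazenc and Malisoff \cite{MM} is invoked.

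The proof given here stays with the first-order state equation and uses none of these auxiliary results. The contributions are the following.
\begin{enumerate}
\item For systems in companion form, we obtain the reconstruction formula from one application of the product rule (Lemma~\ref{lem:rec}).
\item Under the hypotheses and the sampling criterion of \cite{NNRL}, we obtain the corrected error bounds by inserting an exponential majorant into the predictor's error equation (Theorem~\ref{thm:main}).
\item We show that \cite[Th.~2]{NNRL} is false as printed, in its output decay rate and in its disturbance term (Section~\ref{sec:ex}). These are the only two places where our bounds differ from it. The printed rate is recovered for sufficiently fast sampling (Remark~\ref{rem:rate}), and the printed disturbance term whenever that term is nondecreasing.
\end{enumerate}

The tools are classical. Pairing the state with a solution of the adjoint equation is the usual duality argument; Friedrich, Reger and Reis \cite[Sec.~1]{FRR} describe the MF method for time-invariant systems in this way. Comparison with an exponential goes back to Halanay \cite{Halanay}, and the estimate it yields here is of the kind provided by \cite{MM}. Absorbing a supremum into the left-hand side is the small-gain step of \cite{KK}. The observer, its error equations and its constants are those of \cite{NNRL}. Our part is the short route through them and the correction of the statement.

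Section~\ref{sec:alg} derives the reconstruction formula, and Section~\ref{sec:sd} proves the theorem. Section~\ref{sec:ex} contains the example, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,\dots,e_n$ for the unit vectors of $\R^n$. The shift matrix $N$ is defined by $Ne_1=0$ and $Ne_j=e_{j-1}$ for $j\geqslant2$. An $\cL_\infty$ norm without an interval is taken over $[0,\infty)$. The noise $\nu$ enters through point values, so its $\cL_\infty$ norm means the actual supremum. Upper bounds may be infinite.

\section{Algebraic State Reconstruction}\label{sec:alg}

\subsection{Problem Setup}

For $t\geqslant0$, consider
\begin{equation}\label{eq:sys}
\dot x=A(t)x+\phi(y,u,t)+Ed,\qquad y=Cx,\qquad \tilde y(t_i)=y(t_i)+\nu(t_i),
\end{equation}
with state $x(t)\in\R^n$, scalar output $y$ and sampling instants $0=t_0<t_1<\cdots$. The matrices $C$ and $E$ are constant, $A$ and $\phi$ are bounded and continuous, the known input $u$ is measurable, and the disturbance $d$ is locally integrable. The following conditions are taken from \cite[Ass.~3]{NNRL}.

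\begin{ass}\label{as:sys}\leavevmode
\begin{enumerate}
\item There is a Lyapunov transformation $P$ to observability companion form. That is, $P$ is continuously differentiable, $P$, $P^{-1}$ and $\dot P$ are bounded, and for some $a(t)\in\R^n$,
\[
P^{-1}(AP-\dot P)=N-a(t)e_1^\top,\qquad CP=e_1^\top .
\]
\item There are $\underline T,\oT>0$ with $\underline T\leqslant t_{i+1}-t_i\leqslant\oT$ for all $i$.
\item There is $L_\phi>0$ with $\|\phi(y_1,u,t)-\phi(y_2,u,t)\|\leqslant L_\phi|y_1-y_2|$ for all arguments.
\end{enumerate}
\end{ass}

By (i), the function $a$ is bounded and continuous, and $z=P^{-1}x$ satisfies
\begin{equation}\label{eq:ocf}
\dot z=Nz-a(t)y+f,\qquad y=e_1^\top z,
\end{equation}
with $f=P^{-1}\big(\phi(y,u,t)+Ed\big)$.

\subsection{Modulating Function Identity}

\begin{defi}[Unitary MF \cite{NNRL}]
Let $T>0$. A function $\vp\in\mathcal C^n([0,T],\R^n)$ is a unitary modulating function (UMF) of order $n$ if $\vp^{(i)}(0)=0$ and $\vp^{(i)}(T)=(-1)^ie_{n-i}$ for $0\leqslant i<n$.
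\end{defi}

Arrange the derivatives of $\vp$ as the columns of the matrix
\[
\Psi=\big[\,(-1)^{n-1}\vp^{(n-1)}\,\big|\cdots\big|\,{-\dot\vp}\,\big|\,\vp\,\big].
\]
The boundary conditions then read $\Psi(0)=0$ and $\Psi(T)=I$. For $\tau\in[t-T,t]$ and $\sigma=\tau-t+T$, define the kernels
\[
k_a(t,\tau)=(-1)^n\vp^{(n)}(\sigma)+\Psi(\sigma)a(\tau),\qquad
k_\phi(t,\tau)=\Psi(\sigma)P(\tau)^{-1},\qquad k_d=k_\phi E .
\]
They are the transposes of the kernels denoted $L^*\vp$, $\mathcal B^*\vp$ and $\mathcal E^*\vp$ in \cite{NNRL}.

\begin{lemma}[Reconstruction]\label{lem:rec}
Let $\vp$ be a UMF of order $n$ and let $f$ be locally integrable. Every solution of \eqref{eq:ocf} satisfies, for $t\geqslant T$,
\begin{equation}\label{eq:rec}
z(t)=\int_{t-T}^t\big(\Psi(\sigma)f(\tau)-k_a(t,\tau)y(\tau)\big)\,\dd\tau .
\end{equation}
\end{lemma}

\begin{proof}
The derivative of each column of $\Psi$ after the first is minus the preceding column. Hence $\dot\Psi+\Psi N=(-1)^{n-1}\vp^{(n)}e_1^\top$, and for almost every $\tau$,
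\[
\frac{\dd}{\dd\tau}\big(\Psi(\sigma)z(\tau)\big)=(\dot\Psi+\Psi N)z-\Psi a\,y+\Psi f=\Psi f-k_a\,y .
\]
Integrate over $[t-T,t]$ and use $\Psi(0)=0$ and $\Psi(T)=I$.
\end{proof}

\begin{remark}[Continuous measurements]
The lemma also gives \cite[Th.~1]{NNRL}. There $f=B_ou+E_od$, and the estimate $\hat z$ is the right-hand side of \eqref{eq:rec} with $B_ou$ in place of $f$ and $y+\nu$ in place of $y$. Thus $z-\hat z=\int_{t-T}^t(\Psi E_od+k_a\nu)\,\dd\tau$, and the $\cL_2$ error bound is the Cauchy--Schwarz inequality.
\end{remark}

\section{Sampled-data Estimation via Exponential Comparison}\label{sec:sd}

The observer of \cite{NNRL} evaluates \eqref{eq:rec} with $d=0$ and with a predicted output $\hat y$ in place of $y$:
\begin{equation}\label{eq:obs}
\left\{
\begin{aligned}
\hat x(t)&=P(t)\int_{t-T}^t\big(k_\phi(t,\tau)\,\phi(\hat y(\tau),u(\tau),\tau)-k_a(t,\tau)\,\hat y(\tau)\big)\,\dd\tau,\\
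\dot{\hat y}&=CA(t)\hat x+C\phi(\hat y,u,t)\quad\text{on }[t_i,t_{i+1}),\\
\hat y(t_i)&=\tilde y(t_i).
\end{aligned}\right.
\end{equation}
On $[-T,0)$, the signal $\hat y$ is a constant initial function. There we hold $a$, $P$, $u$ and the time argument of $\phi$ at their values at time $0$. The error analysis uses \eqref{eq:obs} only from time $T$ on, so this convention does not affect it.

The errors are $e_y=y-\hat y$ and $e_x=x-\hat x$. Their bounds involve the following quantities.
\begin{itemize}
\item Model constants: $K_1=\|C\|$, $K_2=\|CE\|$ and $K_3=\|CAP\|_{\cL_\infty}$.
\item Kernel gains: $\bar\eta_a$, $\bar\eta_\phi$ and $\bar\eta_d$ are the suprema of $\|k_a\|$, $\|k_\phi\|$ and $\|k_d\|$, or any finite upper bounds for them.
\item Loop constants: $J=\bar\eta_a+\bar\eta_\phi L_\phi$, $\ \lambda=K_1L_\phi+K_3TJ$, $\ \rho=\oT\lambda>0$ and $T^*=\oT+T$.
\item Disturbance levels, for $t\geqslant T^*$:
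\[
W(t)=\|\nu\|_{\cL_\infty[t-\oT,t]}+\oT(K_2+K_3T\bar\eta_d)\|d\|_{\cL_\infty[t-T^*,t]},\qquad
\oW(t)=\sup_{s\in[T^*,t]}W(s).
\]
\end{itemize}

\begin{remark}[Solutions]\label{rem:sol}
The predictor's right-hand side is $\lambda$-Lipschitz in $\hat y$ for the supremum norm on $[t-T,t]$. If $\rho<1$, its integral form with the past fixed is therefore a contraction on $\mathcal C([t_i,t_{i+1}])$. Picard iteration on successive intervals gives a unique global solution, which is locally bounded and absolutely continuous between resets.
\end{remark}

\begin{theorem}[Sampled-data error bounds]\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumption~\ref{as:sys}, let $\vp$ be a UMF of order $n$, and suppose that $\rho=\oT\lambda<1$. Put
\[
M=\sup_{\tau\in[0,T^*]}|e_y(\tau)|,\qquad \alpha_x=\frac{T^*}{\ln\rho}\big(\rho^{T/T^*}-1\big)M .
\]
Then the errors of observer \eqref{eq:obs} satisfy, for $t\geqslant T^*$,
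\begin{equation}\label{eq:ey}
|e_y(t)|\leqslant M\exp\Big[\frac{\ln\rho}{T^*}(t-T^*)\Big]+\frac{\oW(t)}{1-\rho},
\end{equation}
and, for $t\geqslant T^*+T$,
\begin{equation}\label{eq:ex}
\|e_x(t)\|\leqslant\|P\|_{\cL_\infty}\bigg(J\alpha_x\exp\Big[\frac{\ln\rho}{T^*}(t-T^*-T)\Big]
+\frac{J\|\oW\|_{\cL_1[t-T,t]}}{1-\rho}+\bar\eta_d\|d\|_{\cL_1[t-T,t]}\bigg).
\end{equation}
In particular, both errors tend to zero exponentially when $d=0$ and $\nu=0$.
\end{theorem}

This is \cite[Th.~2]{NNRL} with two corrections. First, the exponent in \eqref{eq:ey} is printed there with denominator $T$. This appears to be a misprint, since the proof and the state bound in \cite{NNRL} have $T^*$. Second, both bounds are printed with $W$ in place of $\oW$, although the predictor remembers disturbances that have left the window. Section~\ref{sec:ex} refutes each printed form. If $W$ is nondecreasing, then $\oW=W$, and \eqref{eq:ey} and \eqref{eq:ex} are exactly the inequalities at the end of the original proof. The uniform local $\cL_2$ bounds on $d$ and $\nu$ assumed in \cite{NNRL} are not needed.

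The idea is that the error at time $s$ has accumulated only since the last reset, at a rate determined by errors in $[s-T^*,s]$. We compare it with the exponential that shrinks by the factor $\rho$ over that window.

\begin{proof}
Let $e_z=P^{-1}e_x$. Subtracting the integral in \eqref{eq:obs} from \eqref{eq:rec} and using the Lipschitz condition gives
\begin{equation}\label{eq:ez}
\|e_z(r)\|\leqslant\int_{r-T}^r\big(J|e_y|+\bar\eta_d\|d\|\big)\,\dd\tau,\qquad r\geqslant T .
\end{equation}
Between resets, $\dot e_y=C\big(\phi(y,u,\cdot)-\phi(\hat y,u,\cdot)\big)+CEd+CAP\,e_z$. Hence, for almost every $r\geqslant T$,
\begin{equation}\label{eq:slope}
|\dot e_y(r)|\leqslant K_1L_\phi|e_y(r)|+K_2\|d(r)\|+K_3\int_{r-T}^r\big(J|e_y|+\bar\eta_d\|d\|\big)\,\dd\tau .
\end{equation}

Fix $t\geqslant T^*$ and put $g(s)=M\rho^{(s-T^*)/T^*}$. Let $S\geqslant0$ be the smallest constant such that
\[
|e_y|\leqslant g+S\quad\text{on }[0,t].
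\]
It is finite because $e_y$ is locally bounded.

For $s\in[0,T^*]$ we have $|e_y(s)|\leqslant M\leqslant g(s)$. For $s\in[T^*,t]$, let $t_i\leqslant s$ be the last sampling instant, so that $t_i\geqslant s-\oT\geqslant T$ and $e_y(t_i)=-\nu(t_i)$. When $r\in[t_i,s]$, the right-hand side of \eqref{eq:slope} involves only times in $[s-T^*,s]$. At those times $|e_y|\leqslant g(s-T^*)+S=g(s)/\rho+S$. Integrating \eqref{eq:slope} from $t_i$ to $s$ therefore gives
\begin{equation}\label{eq:key}
|e_y(s)|\leqslant\oT\lambda\Big(\frac{g(s)}{\rho}+S\Big)+W(s)=g(s)+\rho S+W(s).
\end{equation}
Thus $|e_y|\leqslant g+\rho S+\oW(t)$ on all of $[0,t]$, and the minimality of $S$ gives $S\leqslant\rho S+\oW(t)$. So $S\leqslant\oW(t)/(1-\rho)$, which proves \eqref{eq:ey}.

For $t\geqslant T^*+T$, insert \eqref{eq:ey} into \eqref{eq:ez} with $r=t$. Since $e_x=Pe_z$ and $\int_{t-T}^tg\,\dd\tau=\alpha_x\,\rho^{(t-T^*-T)/T^*}$, the result is \eqref{eq:ex}.
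\end{proof}

The proof is now complete. The next two remarks keep the hypotheses of Theorem~\ref{thm:main} and change only the majorant, in order to recover more of the printed statement.

\begin{remark}[The printed rate]\label{rem:rate}
If in addition $1+\rho\leqslant2\rho^{\oT/T}$, then \eqref{eq:ey} holds with the faster rate $\ln\rho/T$. To see this, take $g(s)=M\rho^{(s-T^*)/T}$, which is again at least $M$ on $[0,T^*]$. For \eqref{eq:key} it suffices that $g(r)$ and the mean of $g$ over $[r-T,r]$ be at most $g(s)/\rho$ whenever $r\in[s-\oT,s]$. As $g$ is nonincreasing and convex, both are at most
\[
\frac{g(r-T)+g(r)}{2}=\frac{1+\rho}{2\rho}\,g(r)\leqslant\frac{1+\rho}{2\rho}\,\rho^{-\oT/T}g(s)\leqslant\frac{g(s)}{\rho}.
\]
For a fixed plant and kernel, the extra condition holds for all sufficiently small $\oT$, because $\rho\to0$ and $\rho^{\oT/T}\to1$ as $\oT\to0$. It also holds for the values $T=1$, $\oT=0.02$, $\lambda\approx23.9$ reported for the pendulum in \cite{NNRL}.
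\end{remark}

\begin{remark}[Fading memory]\label{rem:fade}
Old disturbances may be discounted, in the manner of the exponentially weighted estimates familiar from small-gain analysis (see, for instance, \cite{AKL}). For any $\beta\in(\rho,1]$, the last term of \eqref{eq:ey} can be replaced by
\[
\frac{W_\beta(t)}{1-\rho/\beta},\qquad\text{where}\quad W_\beta(t)=\sup_{s\in[T^*,t]}\beta^{(t-s)/T^*}W(s).
\]
Indeed, use the majorant $g+Sh$ with $h(s)=\beta^{(s-t)/T^*}$. Since $h\leqslant h(s)/\beta$ on $[s-T^*,s]$ and $W(s)\leqslant W_\beta(t)h(s)$, inequality \eqref{eq:key} becomes $|e_y(s)|\leqslant g(s)+\big(\rho S/\beta+W_\beta(t)\big)h(s)$. Minimality gives $S\leqslant\rho S/\beta+W_\beta(t)$, and $h(t)=1$.
\end{remark}

\section{Example}\label{sec:ex}

One scalar system shows that neither correction can be omitted.

\subsection{Plant and Observer}

Take $\dot x=x/20$ and $y=x$, so that $C=P=1$, $\phi=0$ and $d=0$. Choose $T=1$, $\vp(\sigma)=\sigma$, $t_i=2i$ and $L_\phi=1/100$. Then $k_a=-(1+\sigma/20)$, $k_\phi=\sigma$, and
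\[
\bar\eta_a=1.05,\quad\bar\eta_\phi=1,\quad K_1=1,\quad K_3=0.05,\quad\oT=2,\quad T^*=3,\quad\rho=0.126 .
\]
The plant and kernel satisfy all hypotheses of \cite[Th.~2]{NNRL}, and $\rho^2<1/40$.

Continue $y(t)=x(0)\exp(t/20)$ to negative times, so that \eqref{eq:rec} holds for all $t\geqslant0$. Then $v=\hat y-y$ satisfies
\[
\hat x(t)-x(t)=\int_{t-1}^t\Big(1+\frac{\sigma}{20}\Big)v(\tau)\,\dd\tau,\qquad
\dot v=\frac{\hat x-x}{20},\qquad v(2i)=\nu(2i).
\]
Suppose that $v\geqslant0$ on $[-1,0)$ and $\nu\geqslant0$. Picard iteration for $v$ preserves nonnegativity, so $v\geqslant0$ throughout, and $v$ is nondecreasing between resets. Put $b_i=v(2i+1)$. Since $v\geqslant b_i$ on $[2i+1,2i+2)$,
\begin{equation}\label{eq:lower}
|e_x(2i+2)|\geqslant b_i,\qquad
b_{i+1}\geqslant\frac1{20}\int_{2i+2}^{2i+3}(2i+3-r)\,b_i\,\dd r=\frac{b_i}{40}.
\end{equation}

\subsection{Decay Rate without Disturbances}

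Let $\nu=0$, $x(0)=1$ and $\hat y=1$ on $[-1,0]$. Then $v>0$ on $[-1,0)$, so $b_0>0$, and \eqref{eq:lower} gives $|e_y(2i+1)|\geqslant b_0\,40^{-i}$. Here $W=\oW=0$. The rate $\ln\rho/T$ would therefore require $|e_y(2i+1)|\leqslant M\rho^{2i-2}$ for all $i\geqslant1$. This fails for large $i$ because $\rho^2<1/40$.

\subsection{Response to One Noisy Sample}

Let $x(0)=0$ and $\hat y=0$ on $[-1,0]$, and let $\nu$ equal $1$ on $[4,5)$ and $0$ elsewhere. Then $M=\alpha_x=0$ and $W(t)=0$ for $t\geqslant7$. With $W$ in place of $\oW$, bounds \eqref{eq:ey} and \eqref{eq:ex} would give $e_y(7)=0$ and $e_x(8)=0$, whatever the decay rate. However, $b_2\geqslant v(4)=1$, so \eqref{eq:lower} gives $|e_y(7)|\geqslant1/40$ and $|e_x(8)|\geqslant1/40$.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{as:sys} and the criterion $\oT\lambda<1$, the error bounds for the sampled-data MF observer follow from the product rule and one comparison with an exponential. The statement printed in \cite{NNRL} cannot be proved in general, as the example shows. Theorem~\ref{thm:main} corrects it in two places and keeps its stability criterion and gains, so the kernel design rules based on them remain valid.

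\end{document}
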